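# M-stationarity or descent with polynomially many oracle calls for mathematical programs with linear complementarity constraints

Claude

*Autonomous unpublished manuscript*

**Abstract.** At a degenerate point of a mathematical program with linear complementarity constraints (MPCC), a method has to find either a feasible descent direction or multipliers with suitable signs. The number of convex subproblems over the constraint set that this requires is studied, with all other computation left uncounted. A centroid method with an exponential tilt is presented. If there are $m$ degenerate pairs and the normalized descent directions are described by inequalities with $\varphi$-bit integer coefficients, the method finds a feasible descent direction or M-multipliers with $O(m^2(\varphi+\log m))$ subproblems. No constraint qualification is used, and an approximate version holds for every closed cone in place of the complementarity set. Exponential lower bounds are proved for deterministic methods that decide either alternative alone, that use a valid sign condition strictly stronger than M-stationarity, or that locate an infeasible stationary point. For explicit rational data, the problem is shown to lie in CLS and to be at least as hard as the P-matrix linear complementarity problem, while the stronger sign conditions make it PPAD-complete.

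**Key words:** mathematical programs with equilibrium constraints, M-stationarity, constraint qualification, infeasible stationary point, cutting planes, oracle complexity

## 1. Introduction

The mathematical program with linear complementarity constraints (MPCC) is the basic model for optimization over the solutions of an affine equilibrium problem. We write it as

$$\min\ f(z) \tag{1.1}$$
$$\text{s.t. } z=(x,y,w)\in\mathcal P, \tag{1.2}$$
$$0\le y\perp w\ge 0, \tag{1.3}$$

where $f$ is differentiable, $\mathcal P$ is a polyhedron and $y,w\in\mathbb R^m$.

Under the linear independence constraint qualification for such programs (MPEC-LICQ), linear algebra either proves a feasible point stationary or gives a descent direction. Liu, Perakis and Sun [21] sought a method that needs neither this qualification, nor strict complementarity, nor feasibility of the problem. Their sequential quadratic programming method solves one linear and one convex quadratic program per iteration. Besides the usual stationary points, their analysis admits *singular stationary points*, which are the feasible points where MPEC-LICQ fails, and *infeasible stationary points*, which are stationary for the violation $y^\top w$. The first notion says nothing about $f$.

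It is now known that local minimizers of (1.1)-(1.3) are M-stationary without any qualification [11, 28]. Harder [15] gave an elementary proof and then found stronger, one-sided sign conditions that are also necessary [16]. Gfrerer [13] and Benko and Gfrerer [3] gave finite procedures that return M-multipliers or a descent direction. These move from one piece of the feasible set to another, and we know of no polynomial bound on their number of subproblems. Recent methods for Bouligand stationarity solve linear programs with complementarity constraints [24] or sample branches at random [18].

The following example from [26] shows what is at stake:

$$\min\ y+w-x\quad\text{s.t. } x\le 4y,\quad x\le 4w,\quad 0\le y\perp w\ge0. \tag{1.4}$$

The origin is optimal. The multipliers of $(y,w)$ there fill the segment $\{(1-4\lambda,\,4\lambda-3):0\le\lambda\le1\}$. None is nonnegative, and only $(0,-2)$ and $(-2,0)$ prove M-stationarity. With $m$ degenerate pairs, a descent direction may lie in any of $2^m$ cones and an M-multiplier in any of $3^m$ cones.

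We ask how many convex subproblems over the constraint set are needed to find one or the other. The constraint set is treated as an oracle, and the computation between calls is not counted. Our results are as follows.

1. Polynomially many subproblems suffice (Corollary 4.5). More generally, let $F\subset\mathbb R^N$ be a known closed cone, convex or not, and let $Q$ be an unknown compact convex set in a ball of radius $R$. Then $O(N\log(2R/\epsilon))$ linear subproblems give a point of $Q$ within $\epsilon$ of $F$, or a normal of $F$ that separates $Q$ from the origin (Theorem 4.4).
2. Deciding either alternative alone takes exponentially many subproblems. So does the alternative for any valid sign condition strictly stronger than M-stationarity, and so does finding an infeasible stationary point (Theorems 5.2-5.4). These bounds concern deterministic methods and polytopes that may have exponentially many facets.
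3. For explicit rational data, the problem lies in CLS and is at least as hard as the P-matrix linear complementarity problem. The stronger sign conditions make it PPAD-complete (Theorem 6.1).

The first result bounds the information needed about the constraints. It does not bound the running time, and the third result identifies an obstacle to doing so.

Several earlier ideas enter the main theorem. Blackwell's approachability argument [4], which does not need a convex target, solves the same task with $O(R^2/\epsilon^2)$ calls. For convex $F$, a logarithmic bound follows by applying the centroid method [20] to the dual, in the manner of [25]. Our way of choosing a normal is related to Harder's max-min choice of a multiplier [15]. The new ingredient is a tilt of the measure that forces its centroid into the nonconvex set of normals. Chen, Li and Yannakakis [6] proved a polynomial query bound of similar character for contraction maps by a different argument.

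Section 2 formulates a separation problem that covers both degenerate outcomes. The algorithm is stated in Section 3 and analyzed in Section 4. Section 5 contains the lower bounds, and Section 6 treats running time.

We write $\mathcal C=\{(y,w):0\le y\perp w\ge0\}$. A *branch* is one of the $2^m$ convex cones obtained from $\mathcal C$ by fixing one variable of each pair at zero. The dual of a cone $K$ is $K^*=\{u:u^\top z\ge0\ \forall z\in K\}$. Unmarked norms and distances are Euclidean, $\mathbf 1$ is the vector of ones, and $t_+=\max\{t,0\}$. A polyhedron has *height* $\varphi\ge1$ if it is described by inequalities whose coefficients and right-hand sides are integers of absolute value at most $2^\varphi$. The number of inequalities is unrestricted.

## 2. A separation problem for MPCC

**Definition 2.1** *A sign rule is a nonempty closed set $\Sigma\subset\mathbb R^2$ that is invariant under positive scaling of each coordinate. A $\Sigma$-certificate for a convex set $Q\subset\mathbb R^{2m}$ is a vector $u=(\pi,\nu)$ such that*

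$$(\pi_i,\nu_i)\in\Sigma\quad(i=1,\dots,m),\qquad u^\top p<0\quad\forall p\in Q. \tag{2.1}$$

*Problem $\mathcal S(\Sigma)$ asks, for a nonempty $Q$, for a point of $Q\cap\mathcal C$ or a $\Sigma$-certificate. The rule is valid if $\mathcal S(\Sigma)$ has a solution for every nonempty polyhedron.*

The invariance reflects the fact that rescaling $y_i$ or $w_i$ does not change $\mathcal C$. The main rules are

$$\Sigma_H=\mathbb R^2_+\cup\{\nu=0\},\qquad \Sigma_M=\mathbb R^2_+\cup\{\pi\nu=0\},\qquad \Sigma_C=\{\pi\nu\ge0\}.$$

They satisfy $\Sigma_H\subset\Sigma_M\subset\Sigma_C$, and they define Harder's one-sided stationarity, M-stationarity and C-stationarity.

Let $\bar z$ be feasible and let $J=\{i:\bar y_i=\bar w_i=0\}$. Let $T$ be the cone of directions $d$ tangent to $\mathcal P$ at $\bar z$ such that $(d_y)_i=0$ if $\bar w_i>0$, and $(d_w)_i=0$ if $\bar y_i>0$. Put $Ed=((d_y)_J,(d_w)_J)$. In this setting $m$ stands for $|J|$.

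A *feasible descent direction* is a $d\in T$ with $Ed\in\mathcal C$ and $\nabla f(\bar z)^\top d<0$. The point is Bouligand stationary if there is none. A *$\Sigma$-multiplier* is a vector $u$ with all pairs in $\Sigma$ and $\nabla f(\bar z)-E^\top u\in T^*$. Define

$$Q(\bar z)=\{Ed:\ d\in T,\ \nabla f(\bar z)^\top d=-1\}. \tag{2.2}$$

If this polyhedron is empty, then $u=0$ is a multiplier for every rule.

**Proposition 2.2** *Let $Q(\bar z)\ne\emptyset$. The points of $Q(\bar z)\cap\mathcal C$ are the images of the normalized feasible descent directions. The $\Sigma$-certificates for $Q(\bar z)$ are the positive multiples of the $\Sigma$-multipliers.*

*Proof.* The first statement restates the definitions. A multiplier satisfies $u^\top p\le-1$ on $Q(\bar z)$. Conversely, for a certificate $u$, the maximum of $u^\top p$ on $Q(\bar z)$ is attained and equals some $-\gamma<0$. Linear programming duality gives $\gamma\nabla f(\bar z)-E^\top u\in T^*$. ■

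Every nonempty polytope $Q$ has the form (2.2): take $\mathcal P=\{t(1,p):t\ge0,\ p\in Q\}$, $f=-x$ and $\bar z=0$. Lower bounds for $\mathcal S(\Sigma)$ on polytopes are therefore lower bounds for the stationarity test.

The infeasible outcome leads to the same problem. Let $\mathcal G=\{z\in\mathcal P:y,w\ge0\}$. As in [21], an *infeasible stationary point* is a KKT point of $\min\{y^\top w:z\in\mathcal G\}$ with positive value.

**Proposition 2.3** *The multipliers at an infeasible stationary point give a $\Sigma_C$-certificate for the projection $Q$ of $\mathcal P$ onto the $(y,w)$-space.*

*Proof.* Let $\xi,\zeta\ge0$ be the multipliers of $y,w\ge0$ at the point $\bar z$, and put $u=(\xi-\bar w,\ \zeta-\bar y)$. By the KKT conditions, $u^\top p\le u^\top(\bar y,\bar w)=-2\bar y^\top\bar w<0$ on $Q$. Also $\pi_i\nu_i=\xi_i\zeta_i+\bar y_i\bar w_i\ge0$. ■

Neither such a point nor such a certificate proves that the MPCC is infeasible.

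Certificates have a primal description. A *mode* of a rule is a product $K=K_1\times\dots\times K_m$ of planar cones, one for each pair $(y_i,w_i)$, chosen from the following lists:

| Rule | Choices for $K_i$ |
|---|---|
| $\Sigma_H$ | $\mathbb R^2_+$, $\{y_i=0\}$ |
| $\Sigma_M$ | $\mathbb R^2_+$, $\{y_i=0\}$, $\{w_i=0\}$ |
| $\Sigma_C$ | $\mathbb R^2_+$, $-\mathbb R^2_+$ |

A vector $u$ obeys the rule exactly when $u\in K^*$ for some mode $K$.

**Lemma 2.4** *Let $Q$ be a nonempty polyhedron and $K$ a polyhedral cone. Let $(p,z)\in Q\times K$ be a closest pair and put $u=z-p$. Then*

$$u\in K^*,\qquad u^\top z=0,\qquad u^\top p'\le-\|u\|^2\quad\forall p'\in Q. \tag{2.3}$$

*In particular, for each of the three rules, a certificate exists if and only if some mode misses $Q$.*

*Proof.* A closest pair exists because $K-Q$ is a polyhedron. Optimality in $z$ gives the first two relations. Optimality in $p$ gives $u^\top p'\le u^\top p=-\|u\|^2$. Finally, a certificate in $K^*$ is nonnegative on $K$ and negative on $Q$. ■

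The sufficiency part of the next result is due to Harder [16]. We include a proof for use in Section 6.

**Proposition 2.5** *A sign rule is valid if and only if it contains $\Sigma_H$ or its mirror image $\Sigma_H'=\mathbb R^2_+\cup\{\pi=0\}$. A valid rule either contains one of the half-planes $\{\pi\ge0\}$, $\{\nu\ge0\}$, or is one of $\Sigma_H,\Sigma_H',\Sigma_M,\Sigma_C$.*

*Proof.* Let $\Sigma$ be valid and take $m=1$. The segment from $(-2,1)$ to $(1,-2)$ misses $\mathcal C$, and its certificates are strictly positive. Hence $\mathbb R^2_+\subset\Sigma$. A certificate for the point $(1,1)$ has a negative coordinate. By scaling and closedness, $\Sigma$ contains a negative half-axis. This proves necessity. The list follows because $\Sigma$ is a union of closed quadrants and half-axes.

For sufficiency, suppose that $Q$ has no $\Sigma_H$-certificate. By Lemma 2.4, for each $\theta\in\{0,1\}^m$ there is a point $p(\theta)\in Q$ with $y_i=0$ where $\theta_i=0$ and $y_i,w_i\ge0$ where $\theta_i=1$. Extend $p$ to $[0,1]^m$, linearly on each simplex determined by an ordering of the coordinates. Put

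$$\mu_i(\theta)=\min\{y_i(\theta),w_i(\theta)\}. \tag{2.4}$$

Then $\mu_i\le0$ on the facet $\theta_i=0$, and $\mu_i\ge0$ on the facet $\theta_i=1$. The Poincaré-Miranda theorem gives a zero of $\mu$, at which $p(\theta)\in Q\cap\mathcal C$. ■

## 3. The algorithm

A *subproblem* is the minimization over $Q$ of a lower semicontinuous convex function $\psi:\mathbb R^N\to\mathbb R\cup\{+\infty\}$ chosen by the method. The answer is a minimizer, or the statement that $\psi=+\infty$ on $Q$. Linear and convex quadratic programs with additional variables and constraints, such as those of [21], are of this kind. A method knows the dimension and the stated bounds on $Q$, and learns nothing else about $Q$ except through subproblems. It must be correct whichever minimizer is returned.

Our algorithm needs only the simplest subproblems, and it does not use the structure of $\mathcal C$.

**Assumption 3.1**

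(1) *$F\subset\mathbb R^N$ is a known closed cone containing the origin. It need not be convex.*

(2) *$Q$ is a nonempty compact convex subset of $\{p:\|p\|\le R\}$, and $0<\epsilon\le R$.*

(3) *A halfspace oracle is available. Given $u$, it returns a point $p\in Q$ with $u^\top p\ge0$, or reports that there is none.*

The points returned so far confine the separating vectors to a convex set $\Lambda_k$. A cutting plane method would test the centroid of $\Lambda_k$. We may test only vectors with admissible signs, and the centroid need not have them. We therefore reweight $\Lambda_k$. For $z\in\mathbb R^N$ let

$$Z_k(z)=\int_{\Lambda_k}\exp(u^\top z)\,du. \tag{3.1}$$

The centroid of $\Lambda_k$ under the weight $\exp(u^\top z)$ is $\nabla\log Z_k(z)$. If $z$ minimizes $Z_k$ over $F$, the optimality conditions give this centroid the required signs.

**Algorithm 3.2** *(The tilted centroid method)*

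*Step 1.* Let $\Lambda_0$ be the closed unit ball of $\mathbb R^N$. Set $k:=0$.

*Step 2.* Find a minimizer $z^k$ of $Z_k$ over $F$, and compute

$$u^k=\frac1{Z_k(z^k)}\int_{\Lambda_k}u\,\exp(u^\top z^k)\,du. \tag{3.2}$$

*Step 3.* Call the oracle with $u^k$. If it reports that there is no point, stop and return $u^k$. Otherwise let $p^k$ be its answer.

*Step 4.* Let $Q_{k+1}=\operatorname{conv}\{p^0,\dots,p^k\}$. If $\operatorname{dist}(Q_{k+1},F)\le\epsilon$, stop and return a point of $Q_{k+1}$ closest to $F$.

*Step 5.* Set $\Lambda_{k+1}=\{u\in\Lambda_k:u^\top p^k\le0\}$ and $k:=k+1$. Go to Step 2.

Three comments are in order.

- Only Step 3 involves $Q$.
- For $F=\mathcal C$, the problem in Step 2 has no constraints other than (1.3). It satisfies MPEC-LICQ however degenerate the original problem is.
- Steps 2 and 4 are nonconvex problems, and we make no claim that they are cheap.

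## 4. Convergence

Throughout this section Assumption 3.1 holds. Let $\omega$ be the volume of $\Lambda_0$ and let $r=\epsilon/(2R)$.

**Lemma 4.1** *If iteration $k$ is reached, then $Z_k$ attains its minimum on $F$, and this minimum is at least $r^N\omega$.*

*Proof.* We show that

$$Z_k(z)\ge\int_{\|v\|\le r}\cosh(v^\top z)\,dv\qquad\forall z\in F. \tag{4.1}$$

For $k=0$ this follows from the symmetry of the ball. For $k\ge1$, fix $z\in F$. The ray $\{tz:t\ge0\}$ lies in $F$, so its distance from the polytope $Q_k$ exceeds $\epsilon$. By Lemma 2.4 there is a unit vector $a$ with

$$a^\top z\ge0,\qquad a^\top p^j\le-\epsilon\quad(j<k).$$

If $\|v\|\le r$, then $\|a/2+v\|\le1$ and $(a/2+v)^\top p^j\le-\epsilon/2+rR=0$. Thus $a/2+v\in\Lambda_k$. Restricting (3.1) to these points and using $a^\top z\ge0$ gives (4.1).

The right side of (4.1) is at least $r^N\omega$ and tends to infinity with $\|z\|$. Since $Z_k$ is continuous and $F$ is closed, both claims follow. ■

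Recall that $v$ is a *regular normal* to $F$ at $\bar z$ if $v^\top(z-\bar z)\le o(\|z-\bar z\|)$ for $z\in F$. As $F$ is a cone, such a vector belongs to the limiting normal cone of $F$ at the origin.

**Lemma 4.2** *The vector $-u^k$ is a regular normal to $F$ at $z^k$. If $F=\mathcal C$, then all pairs of $u^k$ lie in $\Sigma_M$.*

*Proof.* The smooth function $\log Z_k$ is minimized over $F$ at $z^k$, and its gradient there is $u^k$. This gives the first claim.

For the second, write $z^k=(y,w)$ and $u^k=(\pi,\nu)$. If $y_i>0$, then $y_i$ can be varied in both directions within $\mathcal C$, so $\pi_i=0$. Likewise $w_i>0$ gives $\nu_i=0$. If $y_i=w_i=0$, either variable can be increased, so $\pi_i,\nu_i\ge0$. ■

We use Grünbaum's inequality [14] in its form for log-concave densities [22]: *every closed halfspace containing the mean of a log-concave probability density has probability at least $1/e$.*

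**Lemma 4.3** *If iteration $k+1$ is reached, then $Z_{k+1}(z^{k+1})\le(1-1/e)\,Z_k(z^k)$.*

*Proof.* We have $p^k\ne0$, because $0\in F$ and Step 4 did not stop. Since $(u^k)^\top p^k\ge0$,

$$\Lambda_{k+1}\subset\{u\in\Lambda_k:(u-u^k)^\top p^k\le0\}. \tag{4.2}$$

The density $\exp(u^\top z^k)/Z_k(z^k)$ on the convex body $\Lambda_k$ is log-concave and has mean $u^k$. The halfspace opposite to that in (4.2) has probability at least $1/e$, and the common boundary has probability zero. Hence $Z_{k+1}(z^k)\le(1-1/e)Z_k(z^k)$. Finally, $Z_{k+1}(z^{k+1})\le Z_{k+1}(z^k)$ by Step 2. ■

**Theorem 4.4** *Under Assumption 3.1, Algorithm 3.2 stops after at most*

$$1+2.2\,N\ln(2R/\epsilon)$$

*oracle calls. It returns one of the following:*

(i) *a point $p\in Q$ with $\operatorname{dist}(p,F)\le\epsilon$;*

(ii) *a vector $u$ with $u^\top p<0$ for all $p\in Q$, such that $-u$ is a regular normal to $F$ at some point. For $F=\mathcal C$ this is a $\Sigma_M$-certificate.*

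*Proof.* We have $Z_0(z^0)\le Z_0(0)=\omega$. If iteration $k$ is reached, Lemmas 4.1 and 4.3 give $r^N\le(1-1/e)^k$. Since $-1/\ln(1-1/e)<2.2$, it follows that $k\le2.2N\ln(2R/\epsilon)$. A stop in Step 4 gives (i), because $Q$ is convex. A stop in Step 3 gives (ii) by Lemma 4.2. ■

The bound does not depend on the number of pieces of $F$. It applies equally to the cones of switching, vanishing, cardinality and rank constraints. For linear complementarity constraints, both the tolerance and the boundedness of $Q$ can be removed.

**Corollary 4.5** *For nonempty polyhedra $Q\subset\mathbb R^{2m}$ of height $\varphi$, problem $\mathcal S(\Sigma_M)$ can be solved exactly with $O(m^2(\varphi+\log m))$ subproblems. In particular, if $Q(\bar z)$ has height $\varphi$, this many subproblems give a feasible descent direction or an M-multiplier at $\bar z$.*

*Proof.* Let $N=2m$ and $\Delta=(N+1)!\,2^{(N+1)\varphi}$. By Cramer's rule, $Q$ has a point in the box $[-\Delta,\Delta]^N$, and so does every nonempty intersection of $Q$ with a mode. The $\ell_\infty$-distance between $Q$ and a branch is the value of a linear program of height $\varphi$ in $N+1$ variables. It is therefore zero or at least $1/\Delta$.

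Run the algorithm on $Q'=Q\cap[-\Delta,\Delta]^N$ with $F=\mathcal C$, $R=\sqrt N\Delta$ and $\epsilon=1/(2\Delta)$. Each oracle call is one subproblem over $Q$.

In case (i), some branch is within $\epsilon$ of the returned point. That branch meets $Q$, and one more subproblem finds a common point.

In case (ii), $u\in K^*$ for a mode $K$ of $\Sigma_M$. This mode misses $Q'$, and hence misses $Q$. Minimizing $\operatorname{dist}(\cdot,K)^2$ over $Q$ gives a certificate by Lemma 2.4.

The last statement follows from Proposition 2.2. ■

The usual bisection adversary [23] shows that the order in Theorem 4.4 is optimal once $R/\epsilon\ge24N$.

**Proposition 4.6** *Let $F=\mathcal C$ and $N=2m$. Suppose a deterministic method uses only the halfspace oracle, and always returns a point as in (i) or a vector $u$ with $u^\top p<0$ on $Q$. Then it needs at least $(N-1)\log_2\big(R/(24\sqrt N\epsilon)\big)$ calls in the worst case.*

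*Proof.* By scaling let $R=3$. Write $e_j$ for the unit vectors. The adversary keeps a box, initially $[1,2]^{N-1}$. If a query has $u_N\le0$, the answer is $-e_N$. Otherwise let $j$ index a longest side, with midpoint $c$. If $u_j/u_N\ge c$, the answer is $e_j-ce_N$ and the lower half is kept. If not, the answer is $ce_N-e_j$ and the upper half is kept.

After $k$ calls let $b$ be the center of the box, $u^*=(b,1)$ and $\eta=2^{-2-k/(N-1)}$. All sides have length at least $2\eta$, so all answers lie in

$$Q'=\{p:\|p\|\le3,\ (u^*)^\top p\le-\eta\}.$$

Since $u^*>0$, we have $\operatorname{dist}(Q',\mathcal C)\ge\eta/(2\sqrt N)$. This exceeds $\epsilon$ when $k$ is below the stated bound, so returning a point is wrong for $Q'$. The answers are also consistent with the whole ball, for which returning a vector is wrong. ■

## 5. Stationary properties that are hard to certify

The lower bounds of this section allow arbitrary convex subproblems. We first replace subproblems by calls to a *separation routine*, which confirms that a point lies in $Q$ or returns a valid inequality that the point violates. For the use of centerpoints in such arguments see [2].

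**Lemma 5.1** *Let $Q\subset\mathbb R^N$ be a nonempty polytope of height $\varphi$. Every subproblem can be answered with $O(N^3\varphi)$ separation calls.*

*Proof.* Let $B$ be a box containing all polytopes of height $\varphi$. For points in the domain of $\psi$, write $p\prec p'$ if $(\psi(p),\|p\|)$ is lexicographically smaller than $(\psi(p'),\|p'\|)$. The sets $\{p:p\prec p'\}$ are convex. Every compact convex set meeting the domain has a unique least point.

Call a point a *candidate* if it is the least point of the intersection of $B$ with at most $N$ halfspaces of height $\varphi$. There are $2^{O(N^2\varphi)}$ candidates.

The least point $p^*$ of $Q$, if it exists, is a candidate. Indeed, the set $\{p\in B:p\prec p^*\}$ and the halfspaces defining $Q$ have no common point. By Helly's theorem, at most $N+1$ of these sets already have none. The first set must be among them, because $Q\ne\emptyset$.

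Now repeat the following step. Take a centerpoint $\bar p$ of the remaining candidates, so that every closed halfspace containing $\bar p$ contains at least a fraction $1/(N+1)$ of them. It lies in their convex hull, so $\psi(\bar p)<\infty$. Call the routine at $\bar p$.

- If an inequality is returned, keep the candidates that satisfy it.
- If $\bar p\in Q$, record $\bar p$ and keep the candidates $p\prec\bar p$.

In both cases the convex hull of the survivors misses $\bar p$, so at least a fraction $1/(N+1)$ is removed. No candidate is left after $O(N^3\varphi)$ steps.

The point $p^*$ can be removed only when $\bar p=p^*$. It is therefore the least recorded point. If nothing was recorded, then $\psi=+\infty$ on $Q$. ■

For $\sigma\in\{0,1\}^k$, the function $\|b-\sigma\|_1$ is affine on $[0,1]^k$. For each $b$ it is below $1/2$ for at most one $\sigma$. We use these two facts to hide information in the corners of a cube.

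**Theorem 5.2** *For polytopes of height $O(\log m)$, a deterministic method needs $\Omega(2^m/(m^3\log m))$ subproblems in the worst case to decide whether $Q\cap\mathcal C\ne\emptyset$. The same holds for deciding whether a $\Sigma_M$-certificate exists.*

*Proof.* Start from the cube $\{y+w=\mathbf 1,\ y,w\ge0\}$. Say that corner $\sigma$ is cut off if the inequality $\|y-\sigma\|_1\ge1/2$ is imposed. A separation call can be answered by inspecting one corner.

The polytope meets $\mathcal C$ exactly when some corner is not cut off. If no corner is cut off, every mode of $\Sigma_M$ meets the polytope. If corner $\sigma$ is cut off, the mode with $y_i=0$ for $\sigma_i=0$ and $w_i=0$ for $\sigma_i=1$ misses it. Thus a certificate exists exactly when some corner is cut off.

Each question requires inspecting all $2^m$ corners in the worst case. Lemma 5.1 gives the result. ■

So Bouligand stationarity and M-stationarity are both exponentially hard to decide. Yet by Corollary 4.5, polynomially many subproblems refute the first or prove the second.

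We next show that this fails when $\Sigma_M$ is replaced by $\Sigma_H$. We use the following bound from [17]: *there are constants $c,L_0>0$ such that, for small $\delta$, a deterministic method needs at least $c/\delta$ evaluations in the worst case to find $x$ with $\|g(x)-x\|_\infty\le\delta$ for an $L_0$-Lipschitz map $g:[0,1]^2\to[0,1]^2$.* The averaging over shifted samples below comes from [8].

**Theorem 5.3** *For $m=20n+14$ and polytopes of height $O(n)$, a deterministic method for $\mathcal S(\Sigma_H)$ needs $\Omega(2^n/n^4)$ subproblems in the worst case.*

*Proof.* Let $g$ be as above, with $L_0$ taken in the $\ell_\infty$ norm. Identify $\sigma\in\{0,1\}^{2n}$ with the point $a(\sigma)\in[0,1)^2$ whose coordinates have these binary digits. Put $s_i(\sigma)=1$ if $g_i(a(\sigma))\ge a_i(\sigma)$, and $s_i(\sigma)=-1$ otherwise.

*The polytope.* A *gate* with affine input $\ell$ is a pair $(y,w)$ subject to $w=y-\ell$. Its output is $y$, which equals $\ell_+$ when the pair is complementary. Two gates compute

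$$\operatorname{cl}(t)=(1-(1-t)_+)_+,$$

the projection of $t$ onto $[0,1]$. The result stays in $[0,1]$ if the output of either gate is replaced by zero.

Let $\delta=2^{-n-3}$. For each sample $\rho\in\{0,\dots,4\}$ and coordinate $i\in\{1,2\}$, use gates to express

$$r_0=x_i+\rho\delta,\qquad b_j=\operatorname{cl}\Big(\frac{r_{j-1}-2^{-j}}{\delta}\Big),\qquad r_j=r_{j-1}-2^{-j}b_j\quad(j=1,\dots,n). \tag{5.1}$$

Here the $r_j$ abbreviate affine expressions. Let $b^\rho$ collect the $2n$ outputs of sample $\rho$. Introduce ten numbers $o_i^\rho$, each the difference $y-w$ of a further pair, subject to

$$b^\rho\in[0,1]^{2n},\qquad|o_i^\rho|\le1,\qquad|o_i^\rho-s_i(\sigma)|\le4\|b^\rho-\sigma\|_1\quad\forall\sigma. \tag{5.2}$$

Four more gates express

$$x_i=\operatorname{cl}\Big(x_i+\sum_{\rho}o_i^\rho\Big),\qquad i=1,2, \tag{5.3}$$

where $x_i$ is the output variable of the last gate. Finally, bound all variables by $2^{n+5}$ in absolute value.

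These linear constraints define a polytope $Q$ of height $O(n)$ with $20n+14$ pairs. The last inequality in (5.2) is redundant at points with $\|b^\rho-\sigma\|_1\ge1/2$. Hence a separation call needs at most five evaluations of $g$.

*There is no certificate.* Consider the mode of $\Sigma_H$ that requires $y=0$ for the pairs in a set $I$. For $x\in[0,1]^2$, evaluate the gates in order, replacing the outputs of those in $I$ by zero. In doing so choose

$$o^\rho=\sum_\sigma\big(1-2\|b^\rho-\sigma\|_1\big)_+\,s(\sigma).$$

At most one term is nonzero, so this choice satisfies (5.2). The right side of (5.3) now defines a continuous map of the square into itself. Take a fixed point.

Give a gate with input $\ell$ the values $(0,-\ell)$ if it is in $I$, and $(\ell_+,(-\ell)_+)$ otherwise. Treat the pairs representing $o_i^\rho$ in the same way, with $\ell=o_i^\rho$. Since $|r_{j-1}-2^{-j}|\le2$, the bounds on the variables hold. We have found a point of $Q$ in the mode. By Lemma 2.4 there is no certificate, so the method must return a point of $Q\cap\mathcal C$.

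*Decoding.* At such a point (5.1) and (5.3) hold exactly. Call a sample *good* if neither of its two numbers $x_i+\rho\delta$ lies in an interval $(l2^{-n},\,l2^{-n}+\delta)$ with $l$ an integer. Each coordinate spoils at most one sample, so at least three samples are good.

For a good sample, induction shows that $r_{j-1}-2^{-j}\notin(0,\delta)$, that $b_j\in\{0,1\}$, and that $0\le r_j\le2^{-j}+2^{-n}$. Hence $b^\rho$ is a corner $\sigma$ with $\|a(\sigma)-x\|_\infty\le2^{1-n}$. By (5.2), $o^\rho=s(\sigma)$.

If $x_i<1$, then (5.3) gives $\sum_\rho o_i^\rho\le0$. Some good sample must then have $s_i=-1$, and therefore

$$g_i(x)-x_i\le(L_0+1)2^{1-n}.$$

This also holds trivially if $x_i=1$. The symmetric argument gives the same bound for $x_i-g_i(x)$.

Thus $x$ is an $O(2^{-n})$-approximate fixed point, and finding it takes $\Omega(2^n)$ evaluations. By Lemma 5.1, each subproblem uses $O(n^4)$ of them. ■

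We turn to infeasible stationary points. Vavasis [27] proved the following: *a deterministic method needs $\Omega(\delta^{-1/2})$ evaluations of $g$ and $\nabla g$ in the worst case to find $x\in[0,1]^2$ with $\operatorname{dist}(-\nabla g(x),\mathcal N(x))\le\delta$, where $g$ has a 1-Lipschitz gradient and $\mathcal N$ is the normal cone of the square.*

We may assume that $g(0)=0$ and $\|\nabla g(0)\|_\infty\le2$. If the second condition fails, one partial derivative has constant sign, and bisection on an edge solves the problem.

**Theorem 5.4** *Let $m=3$, let there be no variable $x$, and let subproblems be taken over $\mathcal G$. For polytopes $\mathcal G$ of height $O(n)$ that miss $\mathcal C$, a deterministic method needs $\Omega(2^{n/2}/n)$ subproblems in the worst case to find an infeasible stationary point.*

*Proof.* Write $v=(y_1,y_2)$ and put

$$h(v)=g(v)+\|v\|^2-v_1-v_2+c_0.$$

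Choose absolute integer constants $c_0,c_1$ such that $3\le h\le c_1-3$ on the square. The function $h$ is 1-strongly convex and has a 3-Lipschitz gradient.

Let $\delta=2^{-n}$. For each point $a$ of the $\delta$-grid, round the tangent plane of $h$ at $a$ to an affine function $\ell_a$ with $O(n)$-bit dyadic coefficients. Do this with an error of at most $\delta^2$ on the square and at most $\delta$ in the gradient. Define $\mathcal G$ by

$$v\in[0,1]^2,\qquad (w_1,w_2)=\mathbf 1-v,\qquad w_3=1,\qquad \ell_a(v)\le y_3\le c_1\quad\forall a.$$

For every $a$ we have $\ell_a(v)\le h(v)-\frac12\|v-a\|^2+\delta^2$. For a nearest grid point, $\ell_a(v)\ge h(v)-\frac74\delta^2$. Hence the maximum of $\ell_a(v)$ is attained only where $\|v-a\|\le3\delta$, and a separation call needs at most 49 evaluations. Also $y_3w_3\ge1$ on $\mathcal G$, so $\mathcal G$ misses $\mathcal C$.

On $\mathcal G$ the violation is $y^\top w=v_1+v_2-\|v\|^2+y_3$. At a KKT point, $y_3=\max_a\ell_a(v)<c_1$, and the multipliers $\lambda_a$ of the active planes sum to one. Moreover,

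$$-\Big(\mathbf 1-2v+\sum_a\lambda_a\nabla\ell_a\Big)\in\mathcal N(v).$$

Each active $\nabla\ell_a$ is within $10\delta$ of $\nabla h(v)=\nabla g(v)+2v-\mathbf 1$. Therefore $\operatorname{dist}(-\nabla g(v),\mathcal N(v))\le10\delta$. The result follows from the bound of Vavasis and Lemma 5.1. ■

The exponential cost lies in locating the point. The certificate that such a point supplies through Proposition 2.3 can be obtained, with stronger signs, by Corollary 4.5.

We can now classify all sign rules.

**Corollary 5.5** *Let $\Sigma$ be a valid sign rule. A deterministic method can solve $\mathcal S(\Sigma)$ on polyhedra of height $\varphi$ with a number of subproblems polynomial in $m$ and $\varphi$ if and only if $\Sigma$ is not a proper subset of $\Sigma_M$.*

*Proof.* Use the list in Proposition 2.5. If $\Sigma$ contains $\{\pi\ge0\}$, apply Lemma 2.4 to the branch $\{y\ge0,\ w=0\}$, which takes one subproblem. The other half-plane is symmetric. Corollary 4.5 covers $\Sigma_M$ and $\Sigma_C$. Theorem 5.3 covers $\Sigma_H$ and, by symmetry, $\Sigma_H'$. ■

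## 6. Running time

In this section $Q$ is given explicitly as the image of a polyhedron under a linear map, with rational data of encoding length $L$. The set (2.2) has this form when the MPCC data at $\bar z$ are rational.

We use three known results.

- Convex quadratic programs can be solved exactly in polynomial time [19].
- For a Lipschitz self-map of a cube that is computable in polynomial time, finding an approximate fixed point is in PPAD, with the tolerance and the Lipschitz constant given in binary [9].
- CLS equals PPAD $\cap$ PLS [10].

P-LCP denotes the problem of solving $0\le y\perp Ay+q\ge0$ when all principal minors of $A$ are positive. We know of no polynomial algorithm for it, and one would also solve simple stochastic games (see [12]). A reduction from P-LCP to an equilibrium problem, similar in flavor to the one below, appears in [1]. Part (iii) is in the spirit of the approximation scheme in [29].

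**Theorem 6.1**

(i) *$\mathcal S(\Sigma_H)$ is PPAD-complete. It remains PPAD-hard for $Q=Q(\bar z)$, where $\bar z$ is a known global minimizer of an MPCC with linear objective.*

(ii) *$\mathcal S(\Sigma_M)$ and $\mathcal S(\Sigma_C)$ belong to CLS, and P-LCP reduces to each in polynomial time. The reduction uses $Q=Q(\bar z)$ at a point that is not C-stationary, for an MPCC with linear objective and $\mathcal P=\{w=Dx+My\}$, where $M+M^\top$ is positive definite.*

(iii) *For rational $\eta\in(0,1)$, time polynomial in $L$ and $1/\eta$ suffices to find a point of $Q\cap\mathcal C$, or a vector $u$ with $u^\top p<0$ on $Q$ whose pairs lie within $\eta\|u\|$ of $\Sigma_M$.*

*Proof.* For a branch $B$ let $v(B)=\operatorname{dist}(Q,B)^2$. By [19], this is a rational number whose numerator and denominator are at most $2^\kappa$, where $\kappa$ is polynomial in $L$. In particular, $v(B)<2^{-\kappa}$ implies that $B$ meets $Q$.

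(i) In the proof of Proposition 2.5, compute $p(\theta)$ at each vertex of the cube by linear programming. If the corresponding mode misses $Q$, put $p(\theta)=0$. The map $\mu$ in (2.4) keeps its signs on the facets. It is computable in polynomial time and has an $\ell_\infty$ Lipschitz constant $L_1\ge1$ of polynomial length.

Find a $\delta$-approximate fixed point of $\theta\mapsto\operatorname{cl}(\theta-\mu(\theta))$ in the $\ell_\infty$ norm. If $\mu_i(\theta)>\delta$, then $\theta_i\le\delta$, and so $\mu_i(\theta)\le L_1\delta$. The negative case is symmetric. Hence $\|\mu(\theta)\|_\infty\le L_1\delta$.

Consider a simplex containing $\theta$. If the mode of one of its vertices misses $Q$, Lemma 2.4 gives a certificate. Otherwise $p(\theta)\in Q$, and this point is within $\sqrt{2m}\,L_1\delta$ of a branch. For a suitable $\delta$ of polynomial length, that branch meets $Q$. This proves membership in PPAD.

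For hardness, let $A$ have positive entries and consider

$$\min\ -\mathbf 1^\top w\quad\text{s.t. } y\ge A^\top w,\quad0\le y\perp w\ge0. \tag{6.1}$$

A feasible point with $w\ne0$ would have $y>0$, which is impossible. So the origin is a global minimizer. Its multipliers are $\pi=-\lambda$ and $\nu=A\lambda-\mathbf 1$, with $\lambda\ge0$. They obey $\Sigma_H$ exactly when

$$0\le\lambda\perp A\lambda-\mathbf 1\ge0.$$

In that case $\lambda/\mathbf 1^\top\lambda$ is a symmetric equilibrium of the symmetric game with cost matrix $A$. Finding one is PPAD-hard, by [5] and the standard symmetrization of bimatrix games.

(ii) We use descent over branches, as in [3]. For a branch $B$, let $(p,z)$ and $u=(\pi,\nu)$ be as in Lemma 2.4. If $u=0$, then $p\in Q\cap\mathcal C$. Otherwise $u$ is a $\Sigma_M$-certificate unless some pair $i$ violates the rule.

Suppose, by symmetry, that $B$ fixes $w_i=0$. Since $u\in B^*$, a violation means that $\pi_i>0>\nu_i$. Since $u^\top z=0$, the coordinate $y_i$ of $z$ is zero. Raising its coordinate $w_i$ to $-\nu_i$ gives a point of the neighboring branch $B'$, and

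$$v(B')\le v(B)-\nu_i^2. \tag{6.2}$$

Distinct values of $v$ differ by at least $2^{-2\kappa}$, so $\lfloor2^{2\kappa}v\rfloor$ is an integer potential. Hence $\mathcal S(\Sigma_M)$ is in PLS. Together with (i) and $\Sigma_H\subset\Sigma_M\subset\Sigma_C$, this places both problems in CLS.

For hardness, let $(A,q)$ be an instance of P-LCP. Choose a rational $\delta>0$ with $\delta\|I-A\|\le1$. With $x=(\xi,t)$, consider

$$\min\ (\gamma/\delta)\,\mathbf 1^\top(y'+w')-t \tag{6.3}$$
$$\text{s.t. } w=y-\xi,\qquad w'=y'-\delta(w-Ay-tq), \tag{6.4}$$
$$0\le(y,y')\perp(w,w')\ge0. \tag{6.5}$$

The matrix multiplying $(y,y')$ is $M=\begin{pmatrix}I&0\\-\delta(I-A)&I\end{pmatrix}$, and $M+M^\top$ is positive definite. Let $\bar z=0$.

We claim that every mode of $\Sigma_C$ meets $Q(\bar z)$. Let $S$ be the diagonal matrix of the signs that the mode prescribes for $(y,w)$. Since $SAS$ is a P-matrix, there is $a>0$ with $SASa>0$ [7]. For large $s$, the vectors $y=sSa$ and $w=Ay+q$ have the prescribed signs. Together with $t=1$, $\xi=y-w$ and $y'=w'=0$, they satisfy (6.4) and have objective value $-1$. This proves the claim.

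A solution of either problem must therefore give a feasible point of (6.3)-(6.5) with negative value. On feasible points the objective equals $\gamma\|w-Ay-tq\|_1-t$. Thus $t>0$, and on a branch containing $(y,w)$ the least value of $\|w-Ay-q\|_1$ is below $1/\gamma$. For a suitable $\gamma$ of polynomial length this value is zero. One linear program then solves the P-LCP instance.

(iii) Make the move in (6.2) only when the negative entry of a violating pair is below $-\eta\|u\|$. Since $v(B)=\|u\|^2$, each move multiplies $v$ by at most $1-\eta^2$. Positive values of $v$ lie in $[2^{-\kappa},2^\kappa]$, so there are $O(\kappa/\eta^2)$ moves. When none is available, either $u=0$ or $u$ has the stated property. ■

We have not determined the exact time complexity of $\mathcal S(\Sigma_M)$ and $\mathcal S(\Sigma_C)$. By Theorem 6.1 it lies between that of P-LCP and that of CLS.

## References

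[1] I. Anagnostides and W. Zheng, *Algorithmic collusion and the complexity of information-value-free equilibria*, arXiv:2609.22757, 2026.

[2] A. Basu and T. Oertel, *Centerpoints: a link between optimization and convex geometry*, SIAM J. Optim., 27(2017), 866-889.

[3] M. Benko and H. Gfrerer, *New verifiable stationarity concepts for a class of mathematical programs with disjunctive constraints*, Optimization, 67(2018), 1-23.

[4] D. Blackwell, *An analog of the minimax theorem for vector payoffs*, Pacific J. Math., 6(1956), 1-8.

[5] X. Chen, X. Deng and S.-H. Teng, *Settling the complexity of computing two-player Nash equilibria*, J. ACM, 56(3), 2009.

[6] X. Chen, Y. Li and M. Yannakakis, *Computing a fixed point of contraction maps in polynomial queries*, Proc. STOC, 2024.

[7] R.W. Cottle, J.-S. Pang and R.E. Stone, *The Linear Complementarity Problem*, Academic Press, 1992.

[8] C. Daskalakis, P.W. Goldberg and C.H. Papadimitriou, *The complexity of computing a Nash equilibrium*, SIAM J. Comput., 39(2009), 195-259.

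[9] K. Etessami and M. Yannakakis, *On the complexity of Nash equilibria and other fixed points*, SIAM J. Comput., 39(2010), 2531-2597.

[10] J. Fearnley, P.W. Goldberg, A. Hollender and R. Savani, *The complexity of gradient descent: CLS = PPAD ∩ PLS*, J. ACM, 70(1), 2023.

[11] M.L. Flegel and C. Kanzow, *A direct proof for M-stationarity under MPEC-GCQ for mathematical programs with equilibrium constraints*, in Optimization with Multivalued Mappings, Springer, 2006, 111-122.

[12] B. Gärtner and L. Rüst, *Simple stochastic games and P-matrix generalized linear complementarity problems*, Proc. FCT, 2005.

[13] H. Gfrerer, *Optimality conditions for disjunctive programs based on generalized differentiation with application to mathematical programs with equilibrium constraints*, SIAM J. Optim., 24(2014), 898-931.

[14] B. Grünbaum, *Partitions of mass-distributions and of convex bodies by hyperplanes*, Pacific J. Math., 10(1960), 1257-1261.

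[15] F. Harder, *A new elementary proof for M-stationarity under MPCC-GCQ for mathematical programs with complementarity constraints*, arXiv:2011.04474.

[16] F. Harder, *New stationarity conditions between strong and M-stationarity for mathematical programs with complementarity constraints*, preprint, 2021.

[17] M.D. Hirsch, C.H. Papadimitriou and S.A. Vavasis, *Exponential lower bounds for finding Brouwer fixed points*, J. Complexity, 5(1989), 379-416.

[18] Z. Hu, X. Liu, S. Zeng and J. Zhang, *Randomized branch methods with inexact subproblems for Bouligand stationarity in linear and quadratic programs with complementarity constraints*, arXiv:2609.29888, 2026.

[19] M.K. Kozlov, S.P. Tarasov and L.G. Khachiyan, *Polynomial solvability of convex quadratic programming*, Soviet Math. Dokl., 20(1979), 1108-1111.

[20] A.Yu. Levin, *On an algorithm for the minimization of convex functions*, Soviet Math. Dokl., 6(1965), 286-290.

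[21] X. Liu, G. Perakis and J. Sun, *A robust SQP method for mathematical programs with linear complementarity constraints*, Comput. Optim. Appl., 34(2006), 5-33.

[22] L. Lovász and S. Vempala, *The geometry of logconcave functions and sampling algorithms*, Random Structures Algorithms, 30(2007), 307-358.

[23] A.S. Nemirovski and D.B. Yudin, *Problem Complexity and Method Efficiency in Optimization*, Wiley, 1983.

[24] A. Nurkanović and S. Leyffer, *A globally convergent method for computing B-stationary points of mathematical programs with equilibrium constraints*, arXiv:2501.13835, 2025.

[25] C.H. Papadimitriou and T. Roughgarden, *Computing correlated equilibria in multi-player games*, J. ACM, 55(3), 2008.

[26] H. Scheel and S. Scholtes, *Mathematical programs with complementarity constraints: stationarity, optimality, and sensitivity*, Math. Oper. Res., 25(2000), 1-22.

[27] S.A. Vavasis, *Black-box complexity of local minimization*, SIAM J. Optim., 3(1993), 60-80.

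[28] J.J. Ye, *Necessary and sufficient optimality conditions for mathematical programs with equilibrium constraints*, J. Math. Anal. Appl., 307(2005), 350-369.

[29] Y. Ye, *A fully polynomial-time approximation algorithm for computing a stationary point of the general linear complementarity problem*, Math. Oper. Res., 18(1993), 334-345.
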